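\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Mutual Concentration of Geodesics in\\ Directed Bernoulli Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In directed last passage percolation with i.i.d.~Bernoulli weights on an $n\times n$ grid, the highest and the lowest geodesics between opposite corners enclose a chain of bubbles. The length of the bubble at a uniformly chosen antidiagonal is shown to be tight in $n$ if and only if the Bernoulli parameter is below the threshold of oriented site percolation. This requires no assumption on the shape function. If, below the threshold, the shape function is assumed to have curvature power $1<\kappa<\infty$ at $(1,1)$, then the largest distance between two geodesics is, in probability, at least a positive power of $n$ and at most of order $n(\ln n/n)^{3/(4\kappa+1)}$.
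\end{abstract}

\section{Introduction}

Geodesics of length $n$ in planar first and last passage percolation are predicted to wander at distance $n^{2/3}$ from a straight line. Outside the solvable models, upper bounds on this distance rest on the curvature of the shape function. Newman and Piza \cite{NP} obtained the exponent $3/4$ in directions of curvature. For directed Bernoulli last passage percolation, Houdr\'e and Xu \cite{HX} confined all the geodesics to a cylinder of width $O(n^{(2\kappa+2)/(2\kappa+3)}\sqrt{\ln n})$, provided that the curvature power $\kappa$ at $(1,1)$ is finite.

With Bernoulli weights, ties are frequent and there are exponentially many geodesics \cite{DKNPS}. A cylinder containing all of them must therefore accommodate both the wandering of this family and its own width. We ask about the second quantity: \emph{how far are the geodesics from one another?} In undirected first passage percolation, Nakajima \cite{Nak} showed that the union and the intersection of all the geodesics have linear mean size (see also \cite{KT}). Such estimates leave room for two geodesics to be far apart along a positive fraction of their length. The coalescence theorem of Dembin, Elboim and Peled \cite{DEP} is closer in spirit, but it concerns absolutely continuous weights, for which there are no ties, and it has a hypothesis on the limit shape.

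The analogous question was raised for longest common subsequences (LCSs) by Lember, Matzinger and Vollmer \cite{LMV}. They proved, for two sufficiently related words, a logarithmic bound on the distance between the highest and the lowest optimal alignments. Their simulations show a much larger distance for independent words.

We prove that, below the threshold of oriented percolation, a typical point of a geodesic is at a bounded distance from a vertex shared by all the geodesics, and that this fails at and above the threshold. No curvature is assumed. Below the threshold, and under the hypothesis of \cite{HX} with $\kappa>1$, we further show that the largest distance between two geodesics is polynomial in $n$. For the expected value $\kappa=2$, our upper bound is $n^{2/3}(\ln n)^{1/3}$.

To define the model, give the point $(i,j)\in\Z^2$ the \emph{level} $t=i+j$ and the \emph{position} $x=j-i$. Vertices are thus the pairs $(t,x)\in\Z^2$ with $t+x$ even. They carry independent weights with $\P(w(v)=1)=s=1-\P(w(v)=0)$, $0<s<1$, and $v$ is \emph{open} if $w(v)=1$ and \emph{closed} otherwise. A \emph{path} is a sequence of vertices $(t,\pi(t))$, $a\le t\le b$, with $|\pi(t)-\pi(t-1)|=1$. Its weight is
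\[
w(\pi)=\sum_{a<t\le b}w(t,\pi(t)),
\]
and $T(u,v)$ is the largest weight of a path from $u$ to $v$. Throughout, $N=2n\ge4$ and $T=T((0,0),(N,0))$. The paths attaining $T$ are the \emph{geodesics}, and they form the set $\cG$. We write $V$ for the set of vertices, other than $(0,0)$, lying on some path from $(0,0)$ to $(N,0)$. Finally, $s_c$ is the critical probability for the existence of an infinite open path.

Section \ref{sec:prelim} collects some facts on the shape function and states the two theorems. Section \ref{sec:proofs} begins with an inequality for regions containing the highest geodesic: the number of closed vertices of other geodesics left outside is controlled by the area and the entropy of the region. We then build an efficient region, show that two geodesics can rarely stay close for long without meeting, and prove the theorems. Section \ref{sec:remarks} treats first passage percolation and lists some open questions.

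\section{Preliminaries and Main Results}\label{sec:prelim}

Let $g$ be the shape function in the original coordinates, and let $g_\perp(q)=g(1-q,1+q)$, $|q|\le 1$. This function is even and concave (see \cite{Martin}). Set
\[
\mu=\tfrac12 g_\perp(0),\qquad \psi(q)=\tfrac12\big(g_\perp(0)-g_\perp(q)\big),\qquad G(\ell,x)=\ell\big(\mu-\psi(x/\ell)\big).
\]
Then $\psi$ is convex and non-negative, while $G$ is homogeneous and superadditive on the cone $|x|\le\ell$. The means $m(\ell,x)=\E T((0,0),(\ell,x))$ are superadditive, $m\le G$, and $m(k\ell,kx)/k\to G(\ell,x)$ as $k\to\infty$.

As in \cite{HX}, concentration comes from exposing the weights level by level. If $F$ depends on the weights of $\ell$ levels, and varies by at most $1$ when those of one level are changed, then
\begin{equation}\label{eq:conc}
\E e^{\lambda(F-\E F)}\le e^{\lambda^2\ell/8},\qquad \P\big(\pm(F-\E F)\ge y\big)\le e^{-2y^2/\ell}
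\end{equation}
for $\lambda\in\mathbb R$ and $y\ge0$. We use two standard consequences (see \cite{BLM}). The mean of the maximum of $M$ such variables exceeds their largest mean by at most $\sqrt{\ell\ln M/2}$. Under a law of relative entropy $K$ with respect to $\P$, the mean of $F$ is at most $\E F+\sqrt{\ell K/2}$.

The next two lemmas are standard in nature, and we include their short proofs. The first follows the method of Alexander \cite{Alex}. Its diagonal case is in \cite{HX}.

\begin{lem}\label{lem:rate}
There is an absolute constant $C$ such that, for every vertex $(L,x)$ with $L\ge1$ and $|x|\le L$,
\[
0\le G(L,x)-m(L,x)\le C\sqrt{L\ln(L+1)}.
\]
\end{lem}

\begin{proof}
Let $e(L)=\max_x(G(L,x)-m(L,x))$, so that $e(1)=0$. For $L\ge2$, let $\ell=\lfloor L/2\rfloor$ and let $\hat m$ be the least concave majorant of $m(\ell,\cdot)$. There are at most $(\ell+1)^k$ choices for the positions of a path from the origin at the levels $\ell,2\ell,\dots,k\ell$. Hence $m(k\ell,ky)\le k\hat m(y)+k\sqrt{\ell\ln(\ell+1)}$ whenever the left side is defined. Letting $k\to\infty$ gives $G(\ell,y)\le\hat m(y)+\sqrt{\ell\ln(\ell+1)}$ for rational $y\in[-\ell,\ell]$.

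Take $y=x\ell/L$, and express $\hat m(y)$ as a convex combination of two values of $m(\ell,\cdot)$. This yields vertices $u_1,u_2$ of level $\ell$ in the cone and numbers $a_1\ge a_2\ge0$, with $a_1+a_2=L/\ell\in[2,3]$, such that
\[
(L,x)=a_1u_1+a_2u_2,\qquad a_1m(u_1)+a_2m(u_2)\ge G(L,x)-3\sqrt{\ell\ln(\ell+1)}.
\]
Since $a_1\ge1$, the vertex $u=(L,x)-u_1$ is in the cone, and $G(u)\ge(a_1-1)m(u_1)+a_2m(u_2)$. From $m(L,x)\ge m(u_1)+m(u)$, we get $e(L)\le e(\lceil L/2\rceil)+3\sqrt{\ell\ln(\ell+1)}$. Iterating this inequality finishes the proof.
\end{proof}

\begin{lem}\label{lem:mu}
$\mu<1$ if and only if $s<s_c$.
\end{lem}

\begin{proof}
If $\mu<1$, then by \eqref{eq:conc} the probability of an open path with $\ell$ steps from the origin is at most $(\ell+1)e^{-2(1-\mu)^2\ell}$. So $\mu=1$ for $s>s_c$. By Lemma \ref{lem:rate}, $\mu$ is a uniform limit of polynomials in $s$, and thus $\mu=1$ at $s_c$ as well.

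Let $a_k$ be the mean number of vertices reached from the origin by a path of $k$ steps and weight $k$. For $s<s_c$, the sequence $a_k$ decays exponentially, by the theorem of Menshikov and Aizenman--Barsky (see \cite[Chapter 4]{BR}). Hence $A=\sum_{k\ge0}a_ke^{ck}<\infty$ for some $c>0$. A path with $\ell$ steps and weight $\ell-j$ consists of $j$ steps onto closed vertices and $j+1$ possibly empty open runs on disjoint levels. The probability that such a path leaves the origin is at most $2^jA^{j+1}e^{-c(\ell-j)}$. For small $\varepsilon>0$, the sum over $j\le\varepsilon\ell$ tends to zero, so $\mu\le1-\varepsilon$.
\end{proof}

\begin{defn}
Following \cite{HX}, the shape function has \emph{curvature power} $\kappa$ at $(1,1)$ if, for some $c,C>0$ and all $q$ near $0$,
\begin{equation}\label{eq:curv}
c|q|^\kappa\le\psi(q)\le C|q|^\kappa .
\end{equation}
As $\psi$ is convex and bounded, \eqref{eq:curv} then holds on $[-1,1]$ with other constants.
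\end{defn}

We leave aside the case $\kappa=1$, which corresponds to a corner; on the differentiability of $g$, see \cite{JRS}.

Since $w(\pi\vee\pi')+w(\pi\wedge\pi')=w(\pi)+w(\pi')$, there is a highest geodesic $\gamma^+$ and a lowest geodesic $\gamma^-$. Let $W_t=\gamma^+(t)-\gamma^-(t)$. The level $t$ is \emph{common} if $W_t=0$, that is, if all the geodesics use the same vertex there. A \emph{bubble} is a maximal set of consecutive levels which are not common. Let $\Lambda_t$ be the number of levels in the bubble containing $t$, with $\Lambda_t=0$ if $t$ is common, and let
\[
W^*=\max_tW_t,\qquad \Lambda^*=\max_t\Lambda_t .
\]
Thus $W^*$ is the largest distance between two geodesics, and $W_t\le\Lambda_t+1$. Lastly, let $\tau$ be uniform on $\{1,\dots,N\}$ and independent of the weights. We can now state our results.

\begin{thm}\label{thm:main}
The laws of $\Lambda_\tau$, $n\ge2$, are tight if and only if $s<s_c$. In that case, for all integers $n,r\ge2$,
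\begin{equation}\label{eq:main}
\P(\Lambda_\tau\ge r)\le C(\ln r)^{-1/4}.
\end{equation}
In particular, for $s<s_c$, $\E W^*\le Cn(\ln n)^{-1/4}$ and, with probability at least $1-C(\ln r)^{-1/4}$, at least $n/r$ vertices lie on all the geodesics.
\end{thm}

\begin{thm}\label{thm:curv}
Let $s<s_c$, and assume that the shape function has curvature power $1<\kappa<\infty$ at $(1,1)$. Then there are $\alpha,\alpha'>0$ such that:
\begin{enumerate}
\item[(i)] $\P(\Lambda_\tau\ge r)\le Cr^{-\alpha}$ for all $n,r\ge2$;
\item[(ii)] for every $\varepsilon>0$ there is $K<\infty$ such that, for $n$ large enough,
\[
\P\Big(W^*\le Kn\,(\ln n/n)^{3/(4\kappa+1)}\Big)\ge1-\varepsilon ;
\]
\item[(iii)] $\P(W^*\ge n^{\alpha'})\to1$ as $n\to\infty$.
\end{enumerate}
\end{thm}

Here and below, $c$ and $C$ are positive constants which may change from line to line. They depend only on $s$ and, when \eqref{eq:curv} is assumed, on $\kappa$ and the constants there. For an interval of levels $I=(a,b]$, we write $|I|=b-a$ and $\pi_I$ for the restriction of the path $\pi$ to $[a,b]$. The slope of $\pi$ on $I$ is $q_I=(\pi(b)-\pi(a))/|I|$.

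\section{Proof of Main Results}\label{sec:proofs}

Let $\cU$ be the set of closed vertices of $V$ lying on some geodesic, and let
\[
\cU_\rho=\{(t,x)\in\cU:\ \gamma^+(t)-x>\rho\}.
\]
When $\mu<1$, a long bubble typically contains many closed vertices of $\gamma^-$. We count separately those far from $\gamma^+$ and those near it. Section \ref{sec:tools} holds for every $0<s<1$.

\subsection{Tubes, Blocks and Entropy}\label{sec:tools}

We first describe the effect of changing one weight.

\begin{lem}\label{lem:flip}
Let $v\in V$, and let $w^0$ and $w^1$ be the configurations obtained by closing and by opening $v$.
\begin{enumerate}
\item[(a)] If $v\in\cU(w^0)$, then $\cG(w^1)=\{\pi\in\cG(w^0):v\in\pi\}$. Otherwise, $\cG(w^0)=\{\pi\in\cG(w^1):v\notin\pi\}$.
\item[(b)] If $v\notin\gamma^+(w^1)$, then $\gamma^+(w^0)=\gamma^+(w^1)$.
\item[(c)] Let $(w,w')$ be $(w^0,w^1)$ in the first case of (a) and $(w^1,w^0)$ in the second, so that $\cG(w')\subset\cG(w)$. The paths $\gamma^\pm(w')$ can differ from $\gamma^\pm(w)$ only if $v\in\cU(w)\cup\gamma^+(w)\cup\gamma^-(w)$, and only within a bubble of $w$ containing the level of $v$.
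\end{enumerate}
\end{lem}

\begin{proof}
If $v\in\cU(w^0)$, opening $v$ raises $T$ by one, and the new geodesics are the old ones through $v$. Otherwise, the weights being integers, every path through $v$ has $w^0$-weight at most $T(w^0)-1$, and opening $v$ leaves $T$ unchanged. This proves (a). Under the hypothesis of (b) the second case holds, and $\gamma^+(w^1)\in\cG(w^0)\subset\cG(w^1)$, which gives (b).

For (c), if $v\notin\cU(w)\cup\gamma^+(w)\cup\gamma^-(w)$, then the second case holds and $\gamma^\pm(w)\in\cG(w')$. In general, $\cG(w')$ is a non-empty subset of $\cG(w)$ defined by a condition at the level of $v$. If that level is common for $w$, the two sets coincide. If it lies in a bubble, follow any element of $\cG(w')$ within the bubble and $\gamma^\pm(w)$ elsewhere. Geodesics can be spliced at common levels, so the resulting paths are in $\cG(w')$.
\end{proof}

By (a), $v\in\cU(w^0)$ if and only if $v$ lies on all the geodesics of $w^1$. Summing over $v$ gives
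\begin{equation}\label{eq:russo}
s\,\E|\cU|=(1-s)\,\E\#\{v\in V:\ v\text{ is open and lies on all the geodesics}\}.
\end{equation}

Call \emph{tube} any random set $\cT\subset V$ which is a deterministic function of $\gamma^+$ and contains $\gamma^+\cap V$. Let $H$ denote Shannon entropy. The following inequality is our main tool. Testing a geodesic against the total weight of a deterministic cylinder goes back to \cite{WA,NP}. Here the region follows the geodesic, and this is paid for with the entropy bound on selection bias of \cite{RZ}.

\begin{prop}\label{prop:key}
For every tube $\cT$,
\[
\E|\cU\setminus\cT|\le\frac1s\sqrt{\tfrac12\,\E|\cT|\;H(\cT)} .
\]
\end{prop}

\begin{proof}
Fix $v\in V$ and let $\phi=\mathbf 1\{v\in\cT\}$. Then
\[
\E\big[(w(v)-s)\phi\big]=s(1-s)\,\E\big[\phi(w^1)-\phi(w^0)\big].
\]
If $\phi(w^1)=0$, then $v\notin\gamma^+(w^1)$, and $\phi(w^0)=0$ by Lemma \ref{lem:flip}(b). So $\phi(w^1)-\phi(w^0)\ge0$. By Lemma \ref{lem:flip}(a), this difference equals $1$ when $v\in\cU(w^0)\setminus\cT(w^0)$, an event of probability $\P(v\in\cU\setminus\cT)/(1-s)$. With $S(B)=\sum_{v\in B}(w(v)-s)$, summing over $v$ yields
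\[
s\,\E|\cU\setminus\cT|\le\E S(\cT).
\]
Next, let $f(B)=\P(\cT=B)$ and $\lambda>0$. By Hoeffding's lemma,
\[
\E\Big[f(\cT)e^{\lambda S(\cT)-\lambda^2|\cT|/8}\Big]\le\sum_Bf(B)\,\E e^{\lambda S(B)-\lambda^2|B|/8}\le1 .
\]
Jensen's inequality gives $\E S(\cT)\le H(\cT)/\lambda+\lambda\E|\cT|/8$, and it remains to optimize in $\lambda$.
\end{proof}

For an integer $2\le L\le N$, the \emph{$L$-blocks} are the intervals $(0,L],(L,2L],\dots$ partitioning $(0,N]$, the last one being possibly shorter. The next lemma is an averaged form of the block estimates of \cite{HX}.

\begin{lem}\label{lem:blocks}
For $\gamma=\gamma^+$ or $\gamma^-$, and summing over the $L$-blocks,
\[
\E\sum_I\Big(\big|w(\gamma_I)-\mu|I|\big|+|I|\psi(q_I)\Big)\le CN\sqrt{\ln L/L}.
\]
\end{lem}

\begin{proof}
Let $k=\lceil N/L\rceil$. There are at most $(L+1)^k$ choices for the vertices $u_0,\dots,u_k$ at which a path from $(0,0)$ to $(N,0)$ crosses the ends of the blocks. Let $A$ be the maximum, over these choices, of
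\[
\sum_{i=1}^k\big(T(u_{i-1},u_i)-G(u_i-u_{i-1})\big)_+ .
\]
For each choice the terms are independent. By \eqref{eq:conc} and $m\le G$, each has moment generating function at most $2e^{\lambda^2L/8}$ for $\lambda>0$. Thus $\E A\le k(\lambda^{-1}\ln(2L+2)+\lambda L/8)$, and so $\E A\le CN\sqrt{\ln L/L}$. Since $\sum_Iw(\gamma_I)=T$,
\[
\sum_I|I|\psi(q_I)\le A+\mu N-T,\qquad \sum_I\big|w(\gamma_I)-\mu|I|\big|\le2A+\mu N-T .
\]
By Lemma \ref{lem:rate}, $\mu N-\E T\le C\sqrt{N\ln N}\le CN\sqrt{\ln L/L}$.
\end{proof}

A tube made of squares of side $h$ has area $O(Nh)$ and entropy $O(N/h)$, so that Proposition \ref{prop:key} only gives $O(N)$. To do better, we use the fact that a Lipschitz curve is nearly straight at most scales, in the square-sum form of Dorronsoro \cite{Dor} and Jones \cite{Jones}. A similar balance between scales produces the exponent $3/4$ in \cite{LS,DW}.

\begin{prop}\label{prop:far}
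For all $n\ge2$ and $\rho\ge16$,
\[
\E|\cU_\rho|\le CN(\ln\rho)^{-1/4}.
\]
If the lower bound in \eqref{eq:curv} holds with $\kappa\ge1$, then $\E|\cU_\rho|\le CN\rho^{-1/(48\kappa)}$.
\end{prop}

\begin{proof}
We may assume $\rho\le N$, since otherwise $\cU_\rho$ is empty.

\emph{Choice of a scale.} Let $N\le2^p<2N$. Extend $\gamma=\gamma^+$ to $[0,2^p]$ by linear interpolation, and by $0$ on $[N,2^p]$. For $0\le i\le p$, let $\gamma_i$ be the linear interpolation of $\gamma$ on $2^i\Z$, and let $\cD_i$ be the partition of $(0,2^p]$ into intervals of length $2^i$. The derivative $\gamma_i'$ is the average of $\gamma'$ over these intervals. By orthogonality, the numbers $d_i=\|\gamma_{i-1}'-\gamma_i'\|_2^2$ satisfy
\[
\sum_{i=1}^pd_i=N,\qquad d_{i+1}\le\|\gamma_i'\|_2^2\le\|\gamma_i'\|_1 .
\]
For $I\in\cD_j$, let $\delta(I)=\sup_I|\gamma-\gamma_j|$. Define $\beta_j\ge0$ by requiring that the average of $\E\delta(I)^2$ over $I\in\cD_j$ be $4^j\beta_j^2$. Since $\gamma_{i-1}-\gamma_i$ vanishes on $2^i\Z$, the Cauchy--Schwarz inequality gives
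\[
\sup_I|\gamma_{i-1}-\gamma_i|^2\le2^i\int_I|\gamma_{i-1}'-\gamma_i'|^2,\qquad I\in\cD_j,\ 1\le i\le j .
\]
Minkowski's inequality then leads to
\begin{equation}\label{eq:beta}
\beta_j\le\sum_{i=1}^j2^{(i-j)/2}\,(\E d_i/N)^{1/2},
\end{equation}
and Young's convolution inequality to $\sum_j\beta_j^2\le C$.

Let $J=\lfloor\frac14\log_2\rho\rfloor$. By averaging, some integer $j\in[J/2,J]$ satisfies $\sum_{i\ge j}4^{j-i}\beta_i^2\le C/J$. With $\beta=J^{-1/2}$,
\begin{equation}\label{eq:scale}
\beta_i\le C2^{i-j}\beta\quad(j\le i\le p),\qquad 1\le h:=2^j\beta\le\rho^{1/4}.
\end{equation}
Under the lower bound in \eqref{eq:curv}, Lemma \ref{lem:blocks} with $L=2^i$ and Jensen's inequality give, for $1\le i<p$,
\[
\E\|\gamma_i'\|_1=\E\sum_I|I||q_I|\le CN(i2^{-i})^{1/(2\kappa)}\le CN2^{-i/(3\kappa)} .
\]
By \eqref{eq:beta}, $\beta_i\le C2^{-i/(6\kappa)}$. In this case \eqref{eq:scale} also holds with $j=J$ and $\beta=2^{-J/(6\kappa)}$. Both claims therefore follow once we deduce from \eqref{eq:scale} that
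\begin{equation}\label{eq:fargoal}
\E|\cU_\rho|\le CN\big(\beta^{1/2}+\rho^{-1/2}\big).
\end{equation}

\emph{The tube and its area.} For $t\in2^j\Z\cap[0,2^p]$, let $z_t=\lfloor\gamma(t)/h\rfloor$, and let $\bar\gamma$ interpolate linearly the values $hz_t$. For $t\in I\in\cD_j$, let $e_I=\lceil\delta(I)/h\rceil$ and $h_t=(e_I+1)h$. Since $|\bar\gamma-\gamma_j|\le h$, the set
\[
\cT=\{(t,x)\in V:\ |x-\bar\gamma(t)|\le h_t\}
\]
is a tube. It has at most $2h_t$ vertices of level $t$, and $\sum_{t\le N}\E h_t^2\le CNh^2$ by \eqref{eq:scale}. Hence $\E|\cT|\le CNh$. Moreover, $\cT$ can meet $\cU_\rho$ only at levels where $2h_t>\rho$, so
\begin{equation}\label{eq:inside}
\E|\cU_\rho\cap\cT|\le\frac4\rho\sum_{t\le N}\E h_t^2\le CN\rho^{-1/2}.
\end{equation}

\emph{Its entropy.} For $I=(a,b]\in\cD_i$ with $j<i\le p$, let $e_I=2z_{(a+b)/2}-z_a-z_b$. As $z_0=z_{2^p}=0$, the integers $e_I$, $I\in\cD_j\cup\dots\cup\cD_p$, determine $\cT$. All of them satisfy $|e_I|\le2\delta(I)/h+2$. By \eqref{eq:scale}, the average of $\E|e_I|$ over $\cD_i$ is at most $C4^{i-j}$. An integer-valued variable $Z$ has $H(Z)\le C+\ln(1+\E|Z|)$, as seen by comparison with a two-sided geometric law. By the subadditivity of entropy and the concavity of the logarithm,
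\[
H(\cT)\le C\sum_{i=j}^p2^{p-i}(1+i-j)\le CN2^{-j}.
\]
Proposition \ref{prop:key} now gives $\E|\cU\setminus\cT|\le CN\sqrt{h2^{-j}}=CN\beta^{1/2}$. Together with \eqref{eq:inside}, this proves \eqref{eq:fargoal}.
\end{proof}

We turn to the vertices near $\gamma^+$. For an integer $\rho\ge16$, set
\begin{equation}\label{eq:param}
L=\rho^{15},\qquad\theta=\rho^{-6}.
\end{equation}
Let $I=(a,a+L]$, and let $\pi$ and $\sigma$ be paths defined at least on $[a,a+L]$. Let $Y_I(\pi,\sigma)$ be the number of $t\in I$ such that $(t,\pi(t))$ is closed and $|\pi(t)-\sigma(t)|\le\rho$. Define
\[
F_I(\sigma)=\max\big\{w(\pi)+\theta Y_I(\pi,\sigma):\ \pi\text{ a path on }[a,a+L],\ |\pi(a)-\sigma(a)|\le3L\big\}.
\]
Every path on $[a,a+L]$ with $Y_I(\pi,\sigma)>0$ is admissible in this maximum. Let $F_I^\circ(\sigma)\le F_I(\sigma)$ be the same maximum, restricted to the paths with $\pi(t)\ne\sigma(t)$ for all $t\in I$.

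The reward $\theta Y_I$ can be as large as $\rho^9$. The next lemma says that, on average, it lifts the maximum by only $O(\rho^8)$ above $\mu L$. Its proof hides a favorable region by translating it at random, in the spirit of \cite{BKS,ACHZ}. The use of Harris' inequality to pass from a fixed path to a geodesic is borrowed from \cite{DEP}.

\begin{lem}\label{lem:near}
Let $F$ be either $F_I(\sigma)$, with $\sigma$ deterministic, or $F_I^\circ(\gamma^+)$, with $I\subset(0,N]$. Then
\[
\E(F-\mu L)_+\le C\rho^8,\qquad\P(F\ge\mu L+C\rho^8)\le e^{-2\rho}.
\]
\end{lem}

\begin{proof}
Consider first $F=F_I(\sigma)$, and assume by translation that $a=\sigma(a)=0$. Since \eqref{eq:conc} applies to $F$ with $\ell=L$, it suffices to show that $\E F\le\mu L+C\rho^8$.

Let $B$ be the set of vertices $(t,x)$ with $t\in I$ and $|x-\sigma(t)|\le\rho$. Open each closed vertex of $B$ independently with probability $\theta$, and call the result $\tilde w$. Given $w$, the mean of $\tilde w(\pi)$ is $w(\pi)+\theta Y_I(\pi,\sigma)$. Hence $\E F\le\E\max_\pi\tilde w(\pi)$, the maximum being over the admissible paths.

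Cut $I$ into $k=\rho^4$ slabs of $\rho^{11}$ levels. Let $M=\rho^3$, and let $\zeta_1,\dots,\zeta_k$ be independent and uniform on $\{0,4\rho,\dots,4\rho(M-1)\}$. Build a configuration $w^*$ on the levels $(0,L^*]$, where $L^*=L+4\rho^8$, as follows. Translate the $i$th slab of $\tilde w$ by $(4\rho^4i,\zeta_i)$, and fill the $4\rho^4$ levels preceding it with fresh Bernoulli weights of parameter $s$. The translated pieces of any path can be joined across the new levels, since the numbers $\zeta_i-\zeta_{i-1}$, with $\zeta_0=0$, are even and at most $4\rho^4$ in absolute value. Thus $\max_\pi\tilde w(\pi)\le T^*(w^*)$, where $T^*$ is the largest weight of a path on $[0,L^*]$ with $|\pi(0)|\le3L$. Under the original law, $T^*$ is a maximum of at most $CL^2$ passage times with means at most $\mu L^*$. Therefore
\[
\E T^*(w)\le\mu L^*+C\sqrt{L\ln L}\le\mu L+C\rho^8 .
\]

It remains to compare the laws of $w^*$ and $w$. The likelihood ratio for a single vertex of $B$ has second moment $1+\theta^2(1-s)/s$, and each slab contains at most $2\rho^{12}=2\theta^{-2}$ vertices of $B$. The $M$ possible translates of this set of vertices are disjoint. So the density of a translated slab is an average of $M$ independent variables, each with mean $1$ and second moment at most $e^{2/s}$. Its relative entropy is at most the logarithm of its second moment, hence at most $e^{2/s}/M$. The slabs being independent, the law of $w^*$ has relative entropy at most $Ck/M=C\rho$. It follows that
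\[
\E F\le\E T^*(w^*)\le\E T^*(w)+C\sqrt{L\rho}\le\mu L+C\rho^8 .
\]

For the second case, fix a path $\sigma$ from $(0,0)$ to $(N,0)$ and condition on its weights. The variable $F_I^\circ(\sigma)$ does not depend on them, and it is increasing in the other weights because $\theta\le1$. By Lemma \ref{lem:flip}(b), the event $\{\gamma^+=\sigma\}$ is decreasing in the other weights. By Harris' inequality, for every non-decreasing $\varphi$,
\[
\E\big[\varphi(F_I^\circ(\sigma))\mathbf 1\{\gamma^+=\sigma\}\big]\le\P(\gamma^+=\sigma)\,\E\varphi(F_I(\sigma)).
\]
Summing over $\sigma$ reduces the claim to the first case.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Assume first that $s<s_c$, so that $\mu<1$. To prove \eqref{eq:main}, we may take $r$ large and at most $N$. Let $\rho=\lfloor(r/4)^{1/15}\rfloor\ge16$, and let $L$ and $\theta$ be as in \eqref{eq:param}. Call an $L$-block \emph{split} if it is contained in a bubble. Split blocks have length exactly $L$, since the level $N$ is common. Let $X$ be their number. They cover at least half of any bubble with $4L$ levels or more, whence
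\begin{equation}\label{eq:cover}
N\,\P(\Lambda_\tau\ge r)\le2L\,\E X .
\end{equation}

Let $I$ be split, and let $D_I=|w(\gamma^-_I)-\mu L|$. The path $\gamma^-$ has at least $(1-\mu)L-D_I$ closed vertices with levels in $I$. Each of them is either in $\cU_\rho$ or counted by $Y_I(\gamma^-,\gamma^+)$. As $\gamma^-$ avoids $\gamma^+$ on $I$,
\[
\theta\,Y_I(\gamma^-,\gamma^+)\le\big(F_I^\circ(\gamma^+)-\mu L\big)_++D_I .
\]
Sum over the split blocks and apply Lemmas \ref{lem:blocks} and \ref{lem:near}. This gives
\[
(1-\mu)L\,\E X\le\E|\cU_\rho|+\frac C\theta\Big(\frac NL\rho^8+N\sqrt{\ln L/L}\Big)\le\E|\cU_\rho|+\frac{CN}\rho .
\]
With \eqref{eq:cover}, we obtain
\begin{equation}\label{eq:reduction}
\P(\Lambda_\tau\ge r)\le C\big(N^{-1}\E|\cU_\rho|+\rho^{-1}\big),
\end{equation}
and \eqref{eq:main} follows from Proposition \ref{prop:far}.

For any integer $r\ge2$,
\begin{equation}\label{eq:longest}
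\E\Lambda^*\le r+N\,\P(\Lambda_\tau\ge r),
\end{equation}
and the choice $r=\lceil\sqrt N\rceil$ bounds $\E W^*\le\E\Lambda^*+1$ as claimed. Further, sending each level to the first common level at or after it shows that
\begin{equation}\label{eq:common}
r\cdot\#\{1\le t\le N:\ W_t=0\}\ge\#\{1\le t\le N:\ \Lambda_t<r\}.
\end{equation}
By \eqref{eq:main} and Markov's inequality, the right side is at least $n$ with probability at least $1-C(\ln r)^{-1/4}$.

Now let $s\ge s_c$, and suppose that the laws of $\Lambda_\tau$ are tight. Each geodesic has $N-T$ closed vertices in $V$, and $\E(N-T)=o(N)$ since $\mu=1$. By \eqref{eq:common} with a large fixed $r$, the mean number of common levels is of order $N$. So \eqref{eq:russo} gives $\liminf_n\E|\cU|/N>0$.

On the other hand, all the geodesics collect the same weight within a bubble. A bubble containing the level of a vertex of $\cU$ thus also contains the level of a closed vertex of $\gamma^+$. A bubble with fewer than $r$ levels carries at most $r^2$ vertices of $\cU$. Therefore
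\[
\E|\cU|\le\E|\cU_\rho|+(\rho+1)N\,\P(\Lambda_\tau\ge r)+r^2\,\E(N-T).
\]
Divide by $N$ and let successively $n$, $r$ and $\rho$ tend to infinity. By tightness and Proposition \ref{prop:far}, $\E|\cU|/N\to0$. This contradiction completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:curv}}

Part (i) follows from \eqref{eq:reduction} and the second bound of Proposition \ref{prop:far}. For the other two parts, we need to control the geodesics on every interval. Let $\cE$ be the event that
\[
|T(u,v)-G(v-u)|\le C_0\sqrt{\ell\ln n}
\]
whenever $u,v\in V\cup\{(0,0)\}$ are joined by a path with $\ell\ge1$ steps. By \eqref{eq:conc} and Lemma \ref{lem:rate}, we can fix $C_0$ so that $\P(\cE^c)\le n^{-2}$.

\begin{lem}\label{lem:straight}
Assume \eqref{eq:curv} with $\kappa>1$. On $\cE$, every geodesic $\gamma$ and every interval $I\subset(0,N]$ satisfy
\[
|q_I|\le C_1(\ln n/|I|)^{1/(2\kappa)},\qquad\big|w(\gamma_I)-\mu|I|\big|\le C\sqrt{|I|\ln n}.
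\]
\end{lem}

\begin{proof}
Let $I\subset I'$, and divide $I'$ into $I$ and at most two other intervals. Every portion of $\gamma$ is optimal between its endpoints. So, on $\cE$, summing over these pieces $P$,
\[
\sum_P|P|\psi(q_P)\le|I'|\psi(q_{I'})+4C_0\sqrt{|I'|\ln n}.
\]
Suppose that $|q_{I'}|\le1/2$, and let $\chi(q)=\psi(q_{I'})+\lambda(q-q_{I'})$ be a supporting line of $\psi$, with $\lambda=0$ if $q_{I'}=0$. Evaluating $\chi\le\psi$ at $0$ and at $2q_{I'}$ shows that $\chi(q)\le\lambda q$ and that $|\lambda|\le C|q_{I'}|^{\kappa-1}$. Also, $\sum_P|P|\chi(q_P)=|I'|\psi(q_{I'})$. Subtracting this identity and keeping only the term $P=I$, we get
\[
c|q_I|^\kappa\le\psi(q_I)\le C|q_{I'}|^{\kappa-1}|q_I|+4C_0\sqrt{|I'|\ln n}\,/|I| .
\]
Since $\kappa>1$, there is a constant $A\ge2$ such that
\begin{equation}\label{eq:step}
|q_I|\le A|q_{I'}|+A\big(\sqrt{|I'|\ln n}\,/|I|\big)^{1/\kappa}.
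\end{equation}
This is trivially true if $|q_{I'}|>1/2$.

Fix an integer $k$ with $Ak^{-1/(2\kappa)}\le1/2$, and let $R=\max_I|q_I|(|I|/\ln n)^{1/(2\kappa)}$. Apply \eqref{eq:step} with $|I'|=k|I|$ if $k|I|\le N$, and otherwise with $I'=(0,N]$, on which the slope is $0$. It follows that $R\le R/2+Ak^{1/(2\kappa)}$, which is the first claim. The second follows from the first, the definition of $\cE$ and the upper bound in \eqref{eq:curv}.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $\lambda\ge1$ and let
\[
\ell=\big\lceil\lambda n(\ln n/n)^{1/(4\kappa+1)}\big\rceil,\qquad h=C_1\ell\,(\ln n/\ell)^{1/(2\kappa)}\le C\lambda n(\ln n/n)^{3/(4\kappa+1)} .
\]
For $n$ large, $\ell\le N$ and $h\ge1$. Call a path \emph{straight} if its position changes by at most $h$ over any $\ell$ or fewer steps. On $\cE$, all the geodesics are straight.

If $\gamma^+$ is straight, let $\cT$ consist of the vertices $(t,x)\in V$ such that $|x-h\lfloor\gamma^+(a)/h\rfloor|\le2h$, where $a$ is the left end of the $\ell$-block containing $t$. Otherwise, let $\cT=V$. This is a tube which takes at most $3^{\lceil N/\ell\rceil}+1$ values, and $\E|\cT|\le CNh$. By Proposition \ref{prop:key},
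\[
\E|\cU\setminus\cT|\le CN\sqrt{h/\ell}.
\]
On $\cE\cap\{W^*>6h\}$, there is an interval of length $\ell$ on which $W_t>4h$, so that $\gamma^-$ is outside $\cT$ there. By Lemma \ref{lem:straight}, for $n$ large, $\gamma^-$ has at least $(1-\mu)\ell/2$ closed vertices on this interval. Hence, by Markov's inequality,
\[
\P(W^*>6h)\le n^{-2}+C\,\frac N\ell\Big(\frac{\ln n}\ell\Big)^{1/(4\kappa)}\le n^{-2}+\frac C\lambda .
\]
It remains to take $\lambda$ large.
\end{proof}

The idea behind (iii) is as follows. If all the bubbles were short, resampling a block one vertex at a time could only move $\gamma^+$ a little. But Lemma \ref{lem:near} forces the final geodesic away from the initial one.

\begin{proof}[Proof of (iii)]
Let $\cQ$ be the set of vertices of $\cU\cup\gamma^+\cup\gamma^-$ whose level is in the longest bubble (the first one in case of a tie, and $\cQ=\emptyset$ if there is none). Then $|\cQ|\le(\rho+2)\Lambda^*+|\cU_\rho|$ for any $\rho\ge16$. By (i) and \eqref{eq:longest}, $\E\Lambda^*\le CN^{1-c}$. Taking for $\rho$ a small power of $N$ and using Proposition \ref{prop:far}, we find $0<\eta<1$ such that
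\begin{equation}\label{eq:Q}
\E|\cQ|\le Cn^{1-\eta}.
\end{equation}

\emph{There is a long bubble.} Let $r=\lfloor n^{\eta/33}\rfloor$ and $\cN=\{\Lambda^*<r\}$. We show that $\P(\cN)\to0$. Suppose that $w\notin\cN$ and $w'\in\cN$ differ only at $v\in V$. Removing geodesics can only shorten the bubbles, so $(w,w')$ is ordered as in Lemma \ref{lem:flip}(c). Every bubble of $w$ not containing the level of $v$ is then a bubble of $w'$. Thus the level of $v$ is in the unique longest bubble of $w$, and
\begin{equation}\label{eq:exit}
v\in\cQ(w).
\end{equation}

Let $\rho=\lfloor n^{\eta/16}\rfloor$, with $L$ and $\theta$ as in \eqref{eq:param}, and let $I$ be an $L$-block of full length. List the vertices $v_1,\dots,v_k$ of $V$ with levels in $I$, and resample their weights one after the other. At the last step, also resample the other vertices of these levels, which play no role for the geodesics. This yields configurations $w_0,\dots,w_k$, each with the original law. Let $\sigma_0,\dots,\sigma_k$ be their highest geodesics. By \eqref{eq:exit},
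\[
\P\big(w_{i-1}\in\cN\text{ and }w_i\notin\cN\text{ for some }i\big)\le\sum_{i=1}^k\P(v_i\in\cQ).
\]
By \eqref{eq:Q}, we can choose $I$ so that the right side is at most $CLn^{-\eta}=o(1)$. It therefore suffices to show that the event $\mathcal A=\{w_0,\dots,w_k\in\cN\}$ has vanishing probability.

On $\mathcal A$, Lemma \ref{lem:flip}(c) gives $\sum_t|\sigma_i(t)-\sigma_{i-1}(t)|\le r^2$. By Lemma \ref{lem:flip}(b), this sum is zero unless $v_i\in\sigma_{i-1}\cup\sigma_i$. Since $\sum_i\P(v_i\in\gamma^+)=L$,
\begin{equation}\label{eq:small}
\E\Big[\mathbf 1_{\mathcal A}\sum_t|\sigma_k(t)-\sigma_0(t)|\Big]\le2Lr^2 .
\end{equation}
On the other hand, the weights of $w_k$ on $I$ are independent of $\sigma_0$. Note also that $\sqrt{L\ln n}\le\rho^8$ for $n$ large. By Lemmas \ref{lem:near} and \ref{lem:straight}, with probability tending to one, the configuration $w_k$ satisfies
\[
F_I(\sigma_0)\le\mu L+C\rho^8,\qquad\big|w_k((\sigma_k)_I)-\mu L\big|\le C\rho^8 .
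\]
In that case $Y_I(\sigma_k,\sigma_0)\le C\rho^8/\theta=CL/\rho$, while $\sigma_k$ has at least $(1-\mu)L-C\rho^8$ closed vertices on $I$. So at least $cL$ levels satisfy $|\sigma_k(t)-\sigma_0(t)|>\rho$. Comparing with \eqref{eq:small} gives $\P(\mathcal A)\le Cr^2/\rho+o(1)=o(1)$.

\emph{A long bubble is wide.} Now let $\rho=\lfloor n^{\eta/500}\rfloor$, and redefine $L$ and $\theta$ by \eqref{eq:param}. For $n$ large, $2L\le r$, so outside $\cN$ there is a split $L$-block $I$. If also $W^*\le\rho$, then $Y_I(\gamma^-,\gamma^+)$ counts all the closed vertices of $\gamma^-$ on $I$. On $\cE$, Lemma \ref{lem:straight} then gives
\[
F_I^\circ(\gamma^+)\ge w(\gamma^-_I)+\theta\big(L-w(\gamma^-_I)\big)\ge\mu L+(1-\mu)\rho^9-C\rho^8 .
\]
By Lemma \ref{lem:near} and a union bound over the blocks, for $n$ large,
\[
\P(W^*\le\rho)\le\P(\cN)+\P(\cE^c)+Ne^{-2\rho}.
\]
The right side tends to zero, which proves (iii) with $\alpha'=\eta/500$.
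\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

All the paths between the two corners have $N$ steps. The first passage geodesics for $w$ are therefore the last passage geodesics for $1-w$, and Theorem \ref{thm:main} gives:

\begin{thm}
In directed Bernoulli first passage site percolation on the $n\times n$ grid, the laws of $\Lambda_\tau$ are tight if and only if $s>1-s_c$, and then \eqref{eq:main} holds.
\end{thm}

Theorem \ref{thm:curv} transfers in the same way. It remains conditional on \eqref{eq:curv}, which we have not verified, although its part (i) only uses the lower bound there. For $\kappa=2$, the exponent $2/3$ in its part (ii) is smaller than the exponents $6/7$ of \cite{HX} and $3/4$ of \cite{NP}. It bounds the distance between geodesics, and gives no such bound on their distance to the diagonal.

We do not expect our rates to be sharp. Heuristically, two competing arcs of length $\ell$ are at distance $\ell^{2/3}$ and tie with probability of order $\ell^{-1/3}$. There are $n/\ell$ places for this to occur. We thus conjecture that, for $s<s_c$, the tail in \eqref{eq:main} is of order $r^{-1/3}$ when $r\ll n$, that $\Lambda^*$ is of order $n^{3/4}$, and that $W^*$ is of order $n^{1/2}$.

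It is natural to ask whether \eqref{eq:main} holds for the optimal alignments of two independent random words, as in the setting of \cite{LMV}. Changing one letter modifies a whole row or column of weights, so Lemma \ref{lem:flip} does not apply, and we leave this question open.

\end{document}
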